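\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Average Causal Effect Estimation under Primal Fixability:\\
A Short Proof of Asymptotic Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the treatment in a hidden-variable DAG is primal fixable, its average
causal effect can be estimated from sequential regressions and density ratios.
The main theorem of Guo and Nabi lists product-rate conditions under which the
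resulting one-step and targeted minimum loss-based estimators are
asymptotically linear. We give a short proof under the same hypotheses. The
outcome is the sum of the increments of the fitted regressions, and the
one-step estimator is an importance-weighted average of these increments. One
change of measure therefore gives its exact bias. The argument uses no
induction, no nested-regression representation of the target, and no earlier
influence-function calculation. The four families of rate conditions become a
single condition. The companion results for Bayes-rule and conditional-density
parameterizations follow from Lipschitz bounds. For the latter we add a lower
bound on the densities, and show by example that the statement fails without
it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Unmeasured confounding can rule out covariate adjustment and still leave the
average causal effect identified. The front-door model is the classical
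instance \citep{pearl1995}. More generally, \citet{tian2002} gave an
identifying functional that applies whenever no child of the treatment lies in
the treatment's district, a condition now called primal fixability.

Several estimators of this functional are available.
\citet{bhattacharya2022} derived its influence function in terms of
conditional densities. \citet{jung2024} treated a larger class of functionals
through regressions and weights. \citet{guo2024} constructed one-step
estimators and targeted minimum loss-based estimators (TMLEs) from sequential
regressions and density ratios. Their main result, Theorem~4, specifies which
pairs of nuisance errors should have a product of order $o_P(n^{-1/2})$ for
both estimators to be asymptotically linear. Their Theorems~6 and~8 carry this
over to two other parameterizations.

The proof of \citet{guo2024} writes the target as a nested regression,
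converts the influence function of \citet{bhattacharya2022} to that form, and
extracts the remainder through a cancellation among six groups of terms. The
shortest alternative we know is to specialize the theory of recursive
functionals of \citet{chernozhukov2022}. That route needs a backward recursion
for the target, a forward recursion for the weights, and a mixed-bias lemma
that combines the two.

Our proof needs neither recursion. \textit{First}, we treat the propensity
score as the zeroth factor of the likelihood, which removes the case
distinctions between treatment, mediators and outcome. \textit{Second}, we
observe that every weight in the estimator turns one treatment arm into a
marginal of the same measure, namely the one in Tian and Pearl's formula.
\textit{Third}, we cut the outcome into \emph{fitted} increments, so that the
target and the estimator become the same sum, with true weights in one and
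fitted weights in the other. The resulting bias formula is known, and
telescoping under a target law is a familiar device in longitudinal problems.
Our contribution is the direct derivation for this class;
Section~\ref{sec:prior} gives the attributions.

Section~\ref{sec:model} defines the target and Section~\ref{sec:est} the
estimators. Section~\ref{sec:inference} states the results and compares the
proof with earlier ones, and Section~\ref{sec:discussion} closes with a
discussion. The proofs are in Appendix~\ref{app:proofs}; the main theorem
needs only \ref{app:lemma} and~\ref{app:main}.

\section{Causal models with hidden variables: the primal fixable class}
\label{sec:model}

Consider the latent projection of a hidden-variable DAG onto the observed
variables. The \emph{district} of a vertex is its connected component under
bidirected edges. We assume that the treatment $A\in\{0,1\}$ is \emph{primal
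fixable}, meaning that its district contains none of its children. Order the
observed variables topologically as $O=(X,A,Z_1,\dots,Z_K,Y)$, with law $P$.
Put $Z_0=X$, $Z_{K+1}=Y$ and $\bar Z_k=(Z_0,\dots,Z_k)$. The history
$\bar Z_k$ does not include $A$.

Fix a treatment value $a_0$ and let $a_1=1-a_0$. Give each index a treatment
\emph{level}: $s_0=a_1$, and for $k\ge1$, $s_k=a_1$ if $Z_k$ is in the
district of $A$ and $s_k=a_0$ otherwise. Define
\[
F_0^a(dx)=P(X\in dx,\,A=a),\qquad
F_k^a(dz_k\mid\bar z_{k-1})=P(Z_k\in dz_k\mid\bar z_{k-1},\,A=a)\quad(k\ge1).
\]
By the chain rule, $F_0^aF_1^a\cdots F_k^a$ is the measure
$P(\bar Z_k\in\cdot\,,A=a)$. We write $mG$ for the integral of a function $G$
against a measure $m$.

\citet{tian2002} identify $\E[Y(a_0)]$ with
\[
\psi(P)=\sum_{a\in\{a_0,a_1\}}\int y
\prod_{k:\,s_k=a_1}dF_k^{a}\prod_{k:\,s_k=a_0}dF_k^{a_0},
\]
and we take this as the definition of the target $\psi=\psi(P)$. In the
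summand $a=a_0$, all factors have level $a_0$. In the other summand, factor
$k$ has level $s_k$. Hence, as \citet{guo2024} also note,
\begin{equation}\label{eq:target}
\psi=P[\I(A=a_0)Y]+\nu Y,\qquad
\nu=F_0^{s_0}F_1^{s_1}\cdots F_{K+1}^{s_{K+1}}.
\end{equation}

\begin{definition}
A pair $(i,k)$ with $0\le i<k\le K+1$ is \emph{discordant} if $s_i\ne s_k$.
We write $I_k=\{i<k:s_i\ne s_k\}$.
\end{definition}

We assume \emph{positivity}: for every $i$ that belongs to some $I_k$, there
is a density ratio $\rho_i(\bar z_i)\ge0$ with
\begin{equation}\label{eq:ratio}
dF_i^{s_i}=\rho_i\,dF_i^{1-s_i}.
\end{equation}
Thus $\rho_0=\pi(a_1\mid X)/\pi(a_0\mid X)$, where $\pi$ is the propensity
score, and the other $\rho_i$ are ratios of mediator densities.

\section{Influence function based estimators}
\label{sec:est}

Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let
$\|\cdot\|$ be the $L^2(P)$ norm. Fitted functions are held fixed inside all
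expectations and norms.

A nuisance collection $\hat Q$ contains a propensity score $\hat\pi$, ratios
$\hat\rho_i(\bar Z_i)$, and regressions $\hat B_k(\bar Z_{k-1})$ for
$1\le k\le K+1$. With $\hat B_0=0$ and $\hat B_{K+2}=Y$, define increments and
weights by
\begin{equation}\label{eq:DW}
\hat D_k=\hat B_{k+1}-\hat B_k,\qquad
\hat W_k=\I(A=s_k)\prod_{i\in I_k}\hat\rho_i\qquad(0\le k\le K+1).
\end{equation}
Empty products equal one. Symbols without hats refer to the true collection
$Q$, in which $B_k=\E[B_{k+1}\mid\bar Z_{k-1},A=s_k]$ for $1\le k\le K+1$. In
particular, $B_{K+1}$ is the outcome regression $\mu$. We assume that $Y$,
$\hat D_k$, $W_k\hat D_k$ and $\hat W_k\hat D_k$ are $P$-integrable for every
collection considered, including $Q$. The calculations of \citet{guo2024}
likewise take the existence of these expectations for granted.

\subsection{One-step estimator}

The one-step estimator of \citet{guo2024} is
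\begin{equation}\label{eq:onestep}
\psi^+(\hat Q)=P_n\phi(\hat Q),\qquad
\phi(\hat Q)=\I(A=a_0)Y+\sum_{k=0}^{K+1}\hat W_k\hat D_k .
\end{equation}
The terms $1\le k\le K$ are their mediator terms, and $k=K+1$ is their outcome
term. The term $k=0$ is $\I(A=a_1)\hat B_1$, which they display as the sum of
$\{\I(A=a_1)-\hat\pi(a_1\mid X)\}\hat B_1$ and $\hat\pi(a_1\mid X)\hat B_1$.
Their plug-in estimator and influence function are
\begin{gather*}
\psi(\hat Q)=P_n[\I(A=a_0)Y+\hat\pi(a_1\mid X)\hat B_1],\\
\Phi(\hat Q)=\phi(\hat Q)-\psi(\hat Q),\qquad \Phi(Q)=\phi(Q)-\psi .
\end{gather*}
We use these formulas only as definitions.

\subsection{Targeted minimum loss based estimator}

The TMLE is the plug-in estimator at an updated collection $\hat Q^*$, where
the updating stops once $P_n\Phi(\hat Q^*)=o_P(n^{-1/2})$. By the definition
of $\Phi$,
\begin{equation}\label{eq:tmle}
\psi(\hat Q^*)=\psi^+(\hat Q^*)-P_n\Phi(\hat Q^*).
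\end{equation}
Nothing else about the updating algorithm is needed.

\section{Asymptotic linearity and robustness}
\label{sec:inference}

Following \citet{guo2024}, we compare each regression with the conditional
mean of its fitted pseudo-outcome. The error at step $k$ is
\[
e_k=\E[\hat B_{k+1}\mid\bar Z_{k-1},A=s_k]-\hat B_k
   =\E[\hat D_k\mid\bar Z_{k-1},A=s_k]\qquad(1\le k\le K+1).
\]
In particular, $e_{K+1}=\mu-\hat\mu$.

\begin{remark}
\citet{guo2024} condition on subsets of the past built from Markov pillows.
Under the graphical model, $F_k^a$ depends on the past only through the pillow
of $Z_k$. Their conditioning set at step $k$ contains that pillow (apart from
$A$) and every argument of $\hat B_{k+1}$ other than $Z_k$. Their ratios,
regressions and errors therefore coincide with ours.
\end{remark}

\begin{lemma}\label{lem:bias}
For every nuisance collection $\hat Q$,
\[
R(\hat Q):=P\phi(\hat Q)-\psi=\sum_{k=1}^{K+1}P[(\hat W_k-W_k)\,e_k].
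\]
\end{lemma}
The proof is in Appendix~\ref{app:lemma}.

We use the regularity conditions of \citet[Appendix~C.4]{guo2024}.
\begin{itemize}
\item[(C1)] With probability one, $\Phi(\hat Q)-\Phi(Q)$ belongs to a fixed
$P$-Donsker class.
\item[(C2)] $\|\Phi(\hat Q)-\Phi(Q)\|=o_P(1)$.
\item[(C3)] For the TMLE, $P_n\Phi(\hat Q^*)=o_P(n^{-1/2})$.
\end{itemize}
As in their analysis, all conditions for the TMLE refer to the updated
collection $\hat Q^*$.

\subsection{Sequential regressions and directly fitted density ratios}

The boundedness condition of \citet{guo2024} is the following.
\begin{itemize}
\item[(B)] There is a constant $C$ such that, for every discordant $(i,k)$,
\[
\Big|\prod_{j\in I_k,\,j<i}\rho_j\prod_{j\in I_k,\,j>i}\hat\rho_j\Big|\le C .
\]
\end{itemize}

\begin{theorem}[Theorem 4 of \citealp{guo2024}]\label{thm:main}
Assume \textup{(B)} and \textup{(C1)--(C3)}. If
\begin{equation}\label{eq:rate}
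\|\hat\rho_i-\rho_i\|\,\|e_k\|=o_P(n^{-1/2})
\quad\text{for every discordant pair }(i,k),
\end{equation}
then
\[
\psi^+(\hat Q)-\psi=P_n\Phi(Q)+o_P(n^{-1/2}),\qquad
\psi(\hat Q^*)-\psi=P_n\Phi(Q)+o_P(n^{-1/2}),
\]
and $P\Phi(Q)=0$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

The original statement assumes $\|\hat\rho_i-\rho_i\|=o_P(n^{-1/r_i})$ and
$\|e_k\|=o_P(n^{-1/b_k})$. Its Conditions 1--4 require $1/r_i+1/b_k\ge1/2$ for
the discordant pairs with, respectively,
\[
1\le i<k\le K,\qquad 1\le i<k=K+1,\qquad 0=i<k\le K,\qquad (i,k)=(0,K+1).
\]
These cases exhaust the discordant pairs, so the four conditions imply
\eqref{eq:rate}.

\begin{corollary}\label{cor:robust}
Assume \textup{(B)}, \textup{(C1)} and \textup{(C3)}. Suppose that, for every
discordant pair, one of $\|\hat\rho_i-\rho_i\|$ and $\|e_k\|$ is $o_P(1)$ and
the other is $O_P(1)$. Then both estimators are consistent.
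\end{corollary}

\begin{example}
Let $(Z_0,Z_1,Z_2,Z_3)=(X,M,L,Y)$ and let the district of $A$ be $\{A,L\}$, as
in Figure~2(d) of \citet{guo2024}. The levels are $(a_1,a_0,a_1,a_0)$, so the
discordant pairs are $(0,1)$, $(1,2)$, $(0,3)$ and $(2,3)$. The outcome
regression, for instance, is paired with the treatment odds and with the
density ratio of $L$.
\end{example}

\subsection{Density ratios obtained from Bayes' rule}

For $1\le i\le K$, let $h_i=P(A=s_i\mid Z_i,V_i)$ and $g_i=P(A=s_i\mid V_i)$,
where $V_i$ is either $\bar Z_{i-1}$ or the Markov pillow of $Z_i$ without
$A$. Put $h_0=\pi(a_1\mid X)$ and $g_0=\hat g_0=1/2$. Bayes' rule gives
\[
\rho_i=\frac{h_i(1-g_i)}{(1-h_i)g_i}\qquad(0\le i\le K).
\]
Let $\hat\rho_i$ be the same function of fitted values $\hat h_i,\hat g_i$.

\begin{theorem}[Theorem 6 of \citealp{guo2024}]\label{thm:bayes}
Assume \textup{(C1)--(C3)}, and that $h_i,g_i,\hat h_i,\hat g_i$ take values
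in $[c,1-c]$ for a constant $c>0$. If
$(\|\hat h_i-h_i\|+\|\hat g_i-g_i\|)\,\|e_k\|=o_P(n^{-1/2})$ for every
discordant pair, then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}
The proof is in Appendix~\ref{app:other}. We read the positivity assumption of
the original statement as this uniform bound, which is what the constant in
its remainder inequality requires.

\subsection{Fitted conditional densities}

Put $f_0^a=\pi(a\mid X)$. For $1\le k\le K$, let $f_k^a$ be the density of
$F_k^a$ with respect to a measure $\lambda_k$ on the state space of $Z_k$.
Given fitted probability densities $\hat f_k^a$ and $\hat B_{K+1}=\hat\mu$, set
\[
\hat\rho_i=\hat f_i^{s_i}/\hat f_i^{1-s_i},\qquad
\hat B_k=\int\hat B_{k+1}\,\hat f_k^{s_k}\,d\lambda_k .
\]
Write $\delta_k=\max_a\|\hat f_k^a-f_k^a\|$ for $0\le k\le K$, and
$\delta_{K+1}=\|\hat\mu-\mu\|$.

\begin{theorem}[Theorem 8 of \citealp{guo2024}, with a lower bound added]
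\label{thm:density}
Assume \textup{(C1)--(C3)}, $|\hat\mu|\le C$, and
$c\le f_k^a,\hat f_k^a\le C$ for $0\le k\le K$ and both $a$, where $c>0$. If
$\delta_i\delta_k=o_P(n^{-1/2})$ for every discordant pair, then the
conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}
The proof is in Appendix~\ref{app:other}.

\begin{remark}
The conditions printed for the original Theorem~8 bound the densities only
from above. This is not enough, because the $L^2(P)$ norm discounts density
errors in regions of low density. Appendix~\ref{app:counter} gives a
counterexample in which all true and fitted ratios lie in $[1,2]$.
Theorem~\ref{thm:main} is unaffected.
\end{remark}

\subsection{Connections to earlier proofs}
\label{sec:prior}

Lemma~\ref{lem:bias} is the remainder formula in Lemma~3 of \citet{guo2024}.
Appendix~\ref{app:lemma} takes the place of their Appendices C.2, C.3 and
C.4.1 in the proof of the theorem. The closing steps, a product identity and
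an empirical process lemma, are standard and are the ones they use. We need
them once, whereas they expand the remainder for each parameterization.
As \citet{guo2024} point out, Theorem~3 of \citet{jung2024} also gives a
product-form error with fitted pseudo-outcomes, for a construction that
introduces an independent copy of the treatment.

The closest general result is the mixed-bias identity of
\citet[Lemma~1]{chernozhukov2022}, which yields Lemma~\ref{lem:bias} after
conditioning. To use it, one must show that $\nu Y$ is a nested regression,
verify that the $W_k$ solve the forward Riesz recursion in their Assumption~1,
and prove the identity, which compares the fitted regressions at consecutive
steps with the true ones. Here the single change of measure \eqref{eq:com}
does the work of all three steps. The true regressions play no part in the
bias calculation and serve only to define $\Phi(Q)$. \citet{balkus2026}
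develop TMLEs in the recursive framework and discuss representers as
Radon--Nikodym derivatives.

Functionals that assign one treatment level to each mediator, and weights of
the form \eqref{eq:DW}, appear in \citet{zhou2022}. For the longitudinal
g-formula, product-form remainders are given by \citet{rotnitzky2017} and
\citet{luedtke2017}. Telescoping a sequence of value functions under a target
law is the idea behind the performance difference lemma of \citet{kakade2002},
and \citet{thomas2016} write the doubly robust estimator of \citet{jiang2016}
non-recursively as a weighted sum of residuals. We borrow both ideas. In those
problems the weights are successive likelihood ratios of one law for the whole
trajectory. Here they are not, since $W_kW_{k+1}=0$ whenever
$s_k\ne s_{k+1}$. The device still applies because neither $\nu$ nor the
increments involve $A$, so each increment can be integrated in its own
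treatment arm.

\subsection{Cross-fitting in place of the Donsker condition}

For the one-step estimator, (C1) can be replaced by cross-fitting over a fixed
number of equal folds \citep{chernozhukov2018}. Given the training data, the
empirical process term in \eqref{eq:expand} on a fold of size $m$ has mean
zero and variance at most $\|\Phi(\hat Q)-\Phi(Q)\|^2/m$. (Additive constants
do not affect this term.) By (C2) and Chebyshev's inequality, it is
$o_P(n^{-1/2})$. The rest of the proof applies to each fold, and averaging
over folds gives the same expansion.

\section{Discussion}
\label{sec:discussion}

Once the effect is identified, the graph enters the analysis only through the
binary sequence $(s_0,\dots,s_{K+1})$. Increment $k$ is averaged in arm $s_k$,
and the earlier factors that need reweighting are those assigned to the other
arm. This explains the pairs in the rate conditions. We have not addressed
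when targeting preserves the rates of the initial fits, which
\citet{guo2024} also leave as a hypothesis, or the efficiency gains available
under independence restrictions.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent{\bf\LARGE Appendix}

Appendix~\ref{app:notation} matches our notation with that of \citet{guo2024}.
Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:counter}
the counterexample.

\section{Glossary of notation}
\label{app:notation}

\begin{center}
\begin{tabular}{lll}
\hline
Here & In \citet{guo2024} & Meaning\\
\hline
$s_k$, \ $s_{K+1}$ & $a_{Z_k}$, \ $a_Y$ & treatment levels\\
$\rho_0$, \ $\rho_k$ & $f^r_A$, \ $f^r_{Z_k}$ & density ratios\\
$B_k$, \ $B_{K+1}$ & $\mathcal B_{Z_k}$, \ $\mu$ & regressions\\
$W_k$ & $\I(A=a_{Z_k})\,\mathcal R_{Z_k}$ & weights\\
$\|e_k\|$ & $\|\hat{\mathcal B}_{Z_k}-\mathcal B_{Z_k}\|$, read as in their
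Remark~3 & regression error\\
$1-h_0$ & $g_{Z_1}$ & propensity score at $a_0$\\
$R(\hat Q)$ & $R_2(\hat Q,Q)$ & remainder\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{The remainder formula}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
For any $0\le k\le K+1$ and any function $G\ge0$ of $\bar Z_k$,
\begin{equation}\label{eq:com}
P[W_kG]=\int G\prod_{i\in I_k}\rho_i\prod_{i\le k}dF_i^{s_k}
       =\int G\prod_{i\le k}dF_i^{s_i}=\nu G .
\end{equation}
The first equality is the chain rule in arm $s_k$. For the second,
\eqref{eq:ratio} changes the level of each factor $i\in I_k$ to $s_i$, and the
other factors have that level already. The third holds because the later
factors of $\nu$ are probability kernels. Taking positive and negative parts
extends \eqref{eq:com} to every $G$ for which $W_kG$ is $P$-integrable.

Each $\hat D_k$ is a function of $\bar Z_k$, and
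$\sum_{k=0}^{K+1}\hat D_k=Y$. So \eqref{eq:target} and \eqref{eq:com} give
\[
\psi=P[\I(A=a_0)Y]+\sum_{k=0}^{K+1}P[W_k\hat D_k].
\]
Comparing with \eqref{eq:onestep}, we obtain
$R(\hat Q)=\sum_kP[(\hat W_k-W_k)\hat D_k]$. The term $k=0$ vanishes because
$I_0$ is empty. For $k\ge1$, the difference $\hat W_k-W_k$ is $\I(A=s_k)$
times a function of $\bar Z_{k-1}$, so conditioning on $(\bar Z_{k-1},A)$
replaces $\hat D_k$ by $e_k$.
\end{proof}

\subsection{Asymptotic linearity and robustness}
\label{app:main}

We use one published result \citep[Lemma~19.24]{vdv1998}: if random functions
$u_n$ take values in a fixed $P$-Donsker class and $\|u_n\|=o_P(1)$, then
$(P_n-P)u_n=o_P(n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing the ratios one at a time gives
\[
\hat W_k-W_k=\I(A=s_k)\sum_{i\in I_k}(\hat\rho_i-\rho_i)
\prod_{j\in I_k,\,j<i}\rho_j\prod_{j\in I_k,\,j>i}\hat\rho_j .
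\]
By Lemma~\ref{lem:bias}, condition (B) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bound}
|R(\hat Q)|\le C\sum_{(i,k)\text{ discordant}}\|\hat\rho_i-\rho_i\|\,\|e_k\| .
\end{equation}
Lemma~\ref{lem:bias} at $\hat Q=Q$ gives $P\Phi(Q)=0$. Since $P_n-P$ vanishes
on constants,
\begin{equation}\label{eq:expand}
\psi^+(\hat Q)-\psi=P_n\Phi(Q)+(P_n-P)\{\Phi(\hat Q)-\Phi(Q)\}+R(\hat Q).
\end{equation}
The second term is $o_P(n^{-1/2})$ by (C1), (C2) and the cited lemma. The
third is $o_P(n^{-1/2})$ by \eqref{eq:rate} and \eqref{eq:bound}. For the
TMLE, apply this at $\hat Q^*$ and use \eqref{eq:tmle} and (C3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Each term on the right of \eqref{eq:expand} is $o_P(1)$: the first by the law
of large numbers, the second because $P_n-P$ is uniformly $O_P(n^{-1/2})$ on a
Donsker class, and the third by \eqref{eq:bound}. For the TMLE, use
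\eqref{eq:tmle} and (C3) as before.
\end{proof}

\subsection{The other two parameterizations}
\label{app:other}

In both cases the true and fitted ratios are uniformly bounded, so (B) holds
and only \eqref{eq:rate} needs checking.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The map $(h,g)\mapsto h(1-g)/\{(1-h)g\}$ is Lipschitz on $[c,1-c]^2$. Hence
$\|\hat\rho_i-\rho_i\|$ is at most a constant times
$\|\hat h_i-h_i\|+\|\hat g_i-g_i\|$, and \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Division is Lipschitz on $[c,C]^2$, so $\|\hat\rho_i-\rho_i\|$ is at most a
constant times $\delta_i$. Let $1\le k\le K$. The function $\hat B_{k+1}$ is
an average of values of $\hat\mu$, so $|\hat B_{k+1}|\le C$. With
$\Delta=f_k^{s_k}-\hat f_k^{s_k}$, the bound $f_k^a\ge c$ gives
\[
|e_k|=\Big|\int\hat B_{k+1}\Delta\,d\lambda_k\Big|
\le C\int|\Delta|\,d\lambda_k
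\le\frac Cc\,\E\big[|\Delta|\;\big|\;\bar Z_{k-1},A\big].
\]
By Jensen's inequality, $\|e_k\|\le(C/c)\,\delta_k$. Since also
$\|e_{K+1}\|=\delta_{K+1}$, condition \eqref{eq:rate} follows.
\end{proof}

\section{A counterexample without the lower bound on densities}
\label{app:counter}

Take the front-door model with constant $X$ and one mediator $M$, so that
$K=1$ and the levels are $(a_1,a_0,a_1)$. Let $A$ be a fair coin. Let $M$ be
independent of $A$, with $P(M=m)=2^{-m}$ for $m\ge1$, and let
$Y=\I(M\text{ is even})$. Then $\rho_0=\rho_1=1$ and $\psi=1/3$.

Use the following deterministic fits. Let $\hat\mu=\mu$, and let $\hat\pi$
have odds $\hat\rho_0=1+n^{-1/4}$. Choose an even $N\ge2$ with
$2^{-N}\asymp n^{-1/5}$. In both arms, obtain $\hat f_1^a$ from $f_1^a$ by
exchanging the masses at $N$ and $N+1$. Then $\hat\rho_1=1$,
$\hat B_1=1/3-2^{-N-1}$, and
\[
\delta_0\asymp n^{-1/4}=o(n^{-0.22}),\qquad
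\delta_1\asymp2^{-3N/2}\asymp n^{-3/10}=o(n^{-0.28}),\qquad\delta_2=0 .
\]
Since $0.22+0.28=1/2$, the rate conditions of Theorem~8 of \citet{guo2024}
hold. So do its boundedness conditions, because the densities and $\hat\mu$
are at most one and the products in (B) are empty. The difference
$\Phi(\hat Q)-\Phi(Q)$ is a uniformly bounded function of
$(A,Y)\in\{0,1\}^2$ whose supremum norm tends to zero in probability, so (C1)
and (C2) hold.

However, $e_1=2^{-N-1}$ and $e_2=0$, so Lemma~\ref{lem:bias} gives
\[
R(\hat Q)=\tfrac12\,n^{-1/4}\,2^{-N-1}\asymp n^{-9/20}.
\]
By \eqref{eq:expand}, $\sqrt n\,\{\psi^+(\hat Q)-\psi-P_n\Phi(Q)\}$ tends to
infinity in probability, and the claimed expansion fails.

\end{document}
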